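\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\MeanSE}{MeanSE}
\DeclareMathOperator{\MaxSE}{MaxSE}

\title{A Short Proof that the Group Algebra Factorization Can Be Binned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Henzinger, Kalinin and Upadhyay (2025) showed that the group algebra factorization for differentially private continual counting can be compressed to $O_\zeta(\sqrt n(\log n)^{3/2})$ bins per row, where $n$ is the stream length, while its error grows by a factor of at most $1+\zeta$. We give a short, self-contained proof. One integral yields the sign, monotonicity and size of the coefficients. The hardest step, a bound on the inverses of the two blocks of the left factor, comes down to squaring a polynomial. One further lemma shows that $O_\zeta(\log^2 n)$ bins are already enough.
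\end{abstract}

\maketitle

\section{Introduction}

Many statistics about individuals have to be published again each time new data arrives. Differential privacy \cite{DMNS} limits what the whole sequence of releases can reveal about a single record. The basic task in this setting is to release \textbf{private prefix sums} \cite{DNPR,CSS}, that is, to approximate $Mx$ for a stream $x\in\mathbb R^n$, where $M$ is the $n\times n$ lower triangular matrix of ones.

The \textbf{matrix factorization mechanism} \cite{LMHMR} writes $M=LR$ and outputs $Mx+Lz$, with Gaussian noise $z$ scaled to the largest Euclidean column norm $\|R\|_{1\to2}$. Its accuracy is governed by
\[
\MeanSE(L,R)=\frac1{\sqrt n}\|L\|_F\|R\|_{1\to2}
\qquad\text{and}\qquad
\MaxSE(L,R)=\|L\|_{2\to\infty}\|R\|_{1\to2},
\]
where $\|L\|_{2\to\infty}$ is the largest Euclidean row norm. For the square root factorization \cite{FHU}, both are $\frac{\log n}{\pi}+O(1)$. The \textbf{group algebra factorization} of Henzinger and Upadhyay \cite{HU} achieves at most $1+\frac{\log n}\pi$, by embedding $M$ in a circulant matrix of order $2n$ (see also \cite{CMRT}). The additive constant has since been lowered \cite{NSR}, and its optimal asymptotic value determined \cite{HKUU}, using other factorizations.

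Evaluated directly, each coordinate of $Lz$ costs linear time. Andersson and Pagh \cite{AP} reduced this cost for the square root factorization by \textbf{binning}: they make every row of $L$ piecewise constant and correct $R$ so that the product is still $M$. Dvijotham et al.\ \cite{DMPST} obtained polylogarithmic space by rational approximation instead. Henzinger, Kalinin and Upadhyay \cite{HKU} carried binning over to the group algebra factorization. Their proof, the only one we know of, uses nine lemmas, a perturbation theorem and numerical checks for small $n$. Its main difficulty is to show that the two square blocks of $L$ have bounded inverses.

\subsection{Contribution}

We give a \textbf{short proof} of the main theorem of \cite{HKU}. The bound stated there is $O_\zeta(\sqrt n(\log n)^{3/2})$, so the version below is stronger by a factor of $\sqrt{\log n}$.

\begin{theorem}[Main Theorem]\label{thm:main}
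Let $0<\zeta\le1$, and let $M=LR$ be the group algebra factorization, with $n\times n$ blocks $L=(L_1,L_2)$ and $R=\binom{R_1}{R_2}$. From $L$ one can construct, in $O(n)$ time, a binned matrix $\hat L=(\hat L_1,\hat L_2)$ with invertible blocks such that
\[
\hat R=\begin{pmatrix}\hat L_1^{-1}L_1R_1\\ \hat L_2^{-1}L_2R_2\end{pmatrix}
\]
satisfies $\hat L\hat R=M$ and
\begin{equation}\label{eq:errors}
\MeanSE(\hat L,\hat R)\le(1+\zeta)\MeanSE(L,R),\qquad
\MaxSE(\hat L,\hat R)\le(1+\zeta)\MaxSE(L,R).
\end{equation}
The number of bins per row, the memory that stores $\hat L$, and the time per row to compute $\hat Lz$ for $z\in\mathbb R^{2n}$ are all $O(\zeta^{-1}\sqrt n\log n)$.
\end{theorem}

The blocks have the form $\frac12(E/\sqrt n\pm C)$, where $E$ is the all-ones matrix and $C$ is determined by its first column $c=(c_0,\dots,c_{n-1})$. The proof rests on three observations.
\begin{enumerate}
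\item Each $c_k$ is the $k$-th \textbf{moment of a positive measure} on $[0,1]$. Positivity, monotonicity and the required bounds can be read off the integrand.
\item Inverting the blocks requires the sum $s=\sum_kc_k$ to stay away from $\sqrt n$. In \cite{HKU} this is done by estimating several alternating series to three decimal places, and numerically for $n<40$. We use instead the \textbf{exact identity}
\[
s^2=n+2\sum_{j+k\ge n}c_jc_k ,
\]
in which every term is positive.
\item We bin the vector $c$ rather than a row of $L$, and we \textbf{round down}. There are then no sign changes or near-zero entries to treat, and the row norms of $L$ cannot grow.
\end{enumerate}

If one triangle inequality in the proof is replaced by summation by parts, the same construction needs far fewer bins. Theorem~\ref{thm:main} does not depend on this refinement.

\begin{theorem}\label{thm:polylog}
Theorem~\ref{thm:main} also holds with $O(\zeta^{-2}\log^2n)$ in place of $O(\zeta^{-1}\sqrt n\log n)$.
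\end{theorem}

\begin{remark}[Difference from Related Works]
The block form of $L$, its description by a signed shift, and the use of the Sherman--Morrison formula come from \cite{HKU}. Our integral is the sum of an alternating series found there. The correction of $R$ and its control through the spectral norm come from \cite{AP}. Grouping weights that agree up to a factor $1+\eta$ is used in both papers, and earlier by Cohen and Strauss \cite{CS}. We prove everything we use from these sources. What we add is the three observations above and Theorem~\ref{thm:polylog}.
\end{remark}

\section{Preliminaries}

Matrix and vector indices start at $0$, square roots are principal, and $\|\cdot\|_2$ is the Euclidean or spectral norm. With $\omega=\exp(\mathrm i\pi/n)$, the group algebra factorization \cite{HU} consists of the $n\times2n$ matrix $L$ and the $2n\times n$ matrix $R$ whose $(i,j)$ entries are $b_f(\omega^{j-i})$, where
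\begin{equation}\label{eq:bf}
b_f(x)=\frac1{2n}\sum_{l=0}^{2n-1}x^l\Big(\sum_{k=0}^{n-1}\omega^{kl}\Big)^{1/2}.
\end{equation}
For $n=1$ we have $L=(1,0)$, and $\hat L=(1,\zeta)$ satisfies \eqref{eq:errors}. From now on $n\ge2$.

\begin{definition}[Binned Matrix \cite{HKU}]
A matrix is \emph{binned} with $B$ bins per row if each row splits into at most $B$ intervals on which it is constant.
\end{definition}

Costs are counted as in \cite{HKU}. Real arithmetic has unit cost, the entries of $L$ are given, and the prefix sums of $z$ are computed once in $O(n)$ time. The memory bound refers to the description of $\hat L$.

Let $A$ be the \textbf{signed shift} $(x_0,\dots,x_{n-1})\mapsto(-x_{n-1},x_0,\dots,x_{n-2})$. It is orthogonal, and its spectrum is $\Lambda=\{\lambda\in\mathbb C:\lambda^n=-1\}$. We identify $v\in\mathbb R^n$ with the polynomial $v(x)=\sum_{k<n}v_kx^k$. The matrix $v(A)$ is normal, has eigenvalues $v(\lambda)$ for $\lambda\in\Lambda$, and has entries
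\begin{equation}\label{eq:skew}
v(A)_{i,j}=\begin{cases}v_{i-j},& i\ge j,\\ -v_{n+i-j},& i<j.\end{cases}
\end{equation}
Let $e$ be the all-ones vector and $E=ee^T$. Then $e(A)=2M-E$, and $e(\lambda)=2/(1-\lambda)$ on $\Lambda$.

We also need Wallis' integrals $f_k=\frac2\pi\int_0^{\pi/2}\sin^{2k}\theta\,d\theta=4^{-k}\binom{2k}k$, which are the Taylor coefficients of $(1-x)^{-1/2}$. Summing the series gives
\begin{equation}\label{eq:wallis}
\frac2\pi\int_0^{\pi/2}\frac{d\theta}{1-x\sin^2\theta}=(1-x)^{-1/2}
\end{equation}
for $|x|<1$, and by continuity for $|x|=1$, $x\ne1$. Induction with $f_{k+1}/f_k=\frac{2k+1}{2k+2}$ gives
\begin{equation}\label{eq:fk}
f_k\le\frac1{\sqrt{k+1}}\quad(k\ge0),\qquad f_k\ge\frac1{2\sqrt k}\quad(k\ge1).
\end{equation}

\section{Results}

\subsection{Group Algebra Properties}

We need three facts about the factorization, whose short proofs are in the Appendix. Define
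\begin{equation}\label{eq:ck}
c_k=\frac{2\sqrt2}{\pi}\int_0^{\pi/2}\frac{\sin^{2k}\theta}{1+\sin^{2n}\theta}\,d\theta\quad(0\le k<n),
\qquad C=c(A),\qquad s=\sum_{k<n}c_k .
\end{equation}
The integrand decreases with $k$. Its denominator lies in $[1,2]$, so $f_k/\sqrt2\le c_k\le\sqrt2f_k$. By \eqref{eq:fk},
\begin{equation}\label{eq:bounds}
c_0\ge\dots\ge c_{n-1}\ge\frac1{\sqrt{8(n-1)}},\qquad
c_k\le\sqrt{\frac2{k+1}},\qquad
\sum_{k<m}c_k\le\sqrt{8m}\quad(0\le m\le n).
\end{equation}
The first lemma says that these numbers describe the factorization.

\begin{lemma}[Block form]\label{lem:form}
We have $c(\lambda)=e(\lambda)^{1/2}$ for all $\lambda\in\Lambda$, and
\[
L_1=R_1=\frac12\Big(\frac E{\sqrt n}+C\Big),\qquad
L_2=R_2=\frac12\Big(\frac E{\sqrt n}-C\Big).
\]
\end{lemma}

In particular the factors are real, $C^2=e(A)$, and $LR=\frac12(E+C^2)=M$. Adding up the coefficients in the congruence $c(x)^2\equiv e(x)\pmod{x^n+1}$ gives the key step.

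\begin{lemma}[Sum of the coefficients]\label{lem:sum}
We have
\[
s^2=n+2\sum_{j+k\ge n}c_jc_k\ \ge\ \frac98\,n,
\qquad\text{and hence}\qquad s-\sqrt n\ge\frac s{18}.
\]
\end{lemma}

Each block is a rank-one update of $\pm C/2$, and $s\pm\sqrt n$ is the denominator that appears in its inverse.\footnote{Since $s=e^TC^{-1}e$, Lemma~\ref{lem:sum} implies the bound $e^TC^{-1}e\ge1.02\sqrt n$ used in \cite[proof of Lemma~9]{HKU}. The last inequality in the derivation there is asserted for $n\ge38$ but fails for all $n\le1400$. Lemma~\ref{lem:sum} covers this range as well.}

\begin{lemma}[Inverses of the blocks]\label{lem:inverse}
The matrices $C$, $L_1$ and $L_2$ are invertible, with
\begin{equation}\label{eq:SM}
\Big(C\pm\frac E{\sqrt n}\Big)^{-1}=\Big(I-\frac{ce^T}{s\pm\sqrt n}\Big)C^{-1},
\end{equation}
and $\|L_i^{-1}\|_2\le54$ for $i=1,2$.
\end{lemma}

\subsection{Sparsification via Binning}

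We first round $c$ down to a vector that takes few values.

\begin{lemma}[Rounding down]\label{lem:bin}
For $0<\eta\le1$, one can compute from $c$ in $O(n)$ time a positive nonincreasing vector $\hat c$ that is constant on each of $B=O(\eta^{-1}\log n)$ intervals covering $\{0,\dots,n-1\}$ and satisfies $0\le c_k-\hat c_k\le\eta c_k$ for all $k$.
\end{lemma}

\begin{proof}
Put $\hat c_{n-1}=c_{n-1}$. For $k=n-2,\dots,0$, put $\hat c_k=\hat c_{k+1}$ if $c_k\le(1+\eta)\hat c_{k+1}$, and otherwise open a new bin with $\hat c_k=c_k$. Since $c$ is nonincreasing, $\hat c_k\le c_k\le(1+\eta)\hat c_k$ throughout. Each new bin multiplies the current value by more than $1+\eta$, and $c_0/c_{n-1}\le4\sqrt n$ by \eqref{eq:bounds}. Hence $B\le1+\log(4\sqrt n)/\log(1+\eta)$.
\end{proof}

The main theorem follows by putting $\hat c$ in place of $c$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Read $c_k=2L_{k,0}-1/\sqrt n$ off the first column of $L$, apply Lemma~\ref{lem:bin} with $\eta=\zeta/(162\sqrt n)$, and set
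\[
\hat C=\hat c(A),\qquad
\hat L_1=\frac12\Big(\frac E{\sqrt n}+\hat C\Big),\qquad
\hat L_2=\frac12\Big(\frac E{\sqrt n}-\hat C\Big).
\]

\emph{Cost.} By \eqref{eq:skew}, each row of $\hat L$ is a cyclic shift of its last row,
\begin{equation}\label{eq:row}
\frac1{2\sqrt n}(1,\dots,1)+\frac12(\hat c_{n-1},\dots,\hat c_0,-\hat c_{n-1},\dots,-\hat c_0).
\end{equation}
So each row has at most $2B+1$ bins, where $B=O(\zeta^{-1}\sqrt n\log n)$. We store only the endpoints and values of the bins of $\hat c$, which were found in $O(n)$ time. A coordinate of $\hat Lz$ takes one difference of prefix sums per bin, hence $O(B)$ time.

\emph{Left factor.} By \eqref{eq:row}, every row of $\hat L$ has squared norm $\frac12(1+\|\hat c\|_2^2)$. Likewise every row of $L$ has squared norm $\frac12(1+\|c\|_2^2)$. Since $0<\hat c_k\le c_k$, we get $\|\hat L\|_F\le\|L\|_F$ and $\|\hat L\|_{2\to\infty}\le\|L\|_{2\to\infty}$.

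\emph{Right factor.} As $A$ is orthogonal, the triangle inequality and \eqref{eq:bounds} give
\begin{equation}\label{eq:triangle}
\|C-\hat C\|_2\le\sum_{k<n}(c_k-\hat c_k)\le\eta s\le3\eta\sqrt n=\frac\zeta{54}.
\end{equation}
Since $L_i-\hat L_i=\pm\frac12(C-\hat C)$, Lemma~\ref{lem:inverse} yields
\begin{equation}\label{eq:close}
\|I-L_i^{-1}\hat L_i\|_2\le\frac\zeta2\qquad(i=1,2).
\end{equation}
By the Neumann series, $\hat L_i$ is invertible and $\|\hat L_i^{-1}L_i\|_2\le(1-\zeta/2)^{-1}\le1+\zeta$. Passing from $R$ to $\hat R$ therefore stretches each half of each column by at most $1+\zeta$, so $\|\hat R\|_{1\to2}\le(1+\zeta)\|R\|_{1\to2}$. Together with the bounds on $\hat L$, this proves \eqref{eq:errors}. Finally, $\hat L\hat R=L_1R_1+L_2R_2=M$.
\end{proof}

The factor $\sqrt n$ enters through \eqref{eq:triangle}, which demands the same absolute accuracy from every eigenvalue of $\hat C$. Relative accuracy is enough, and it is much cheaper. The next lemma is proved in the Appendix.

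\begin{lemma}[Relative error]\label{lem:relative}
For $0<\eta\le1$ and $\hat c$ as in Lemma~\ref{lem:bin}, the matrix $\hat C=\hat c(A)$ satisfies $\|C^{-1}(C-\hat C)\|_2\le6\sqrt\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:polylog}]
The error analysis above used the value of $\eta$ only to obtain \eqref{eq:close}. We have $I-L_i^{-1}\hat L_i=(C\pm E/\sqrt n)^{-1}(C-\hat C)$, and Lemma~\ref{lem:sum} gives $\|e\|_2=\sqrt n\le17(s-\sqrt n)$. So \eqref{eq:SM} and Lemma~\ref{lem:relative} imply
\[
\|I-L_i^{-1}\hat L_i\|_2\le6\sqrt\eta\,(1+17\|c\|_2).
\]
Choose $\eta$ so that the right side equals $\zeta/2$. By \eqref{eq:bounds}, $\|c\|_2^2\le2(1+\log n)$. Hence $\eta^{-1}=O(\zeta^{-2}\log n)$ and $B=O(\zeta^{-2}\log^2n)$.
\end{proof}

\section{Conclusion and Open Questions}

The binning theorem follows from the integral \eqref{eq:ck} and the relation $c(x)^2\equiv e(x)\pmod{x^n+1}$, and it holds with polylogarithmically many bins.

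As in \cite{HKU}, the memory bounds do not include the noise vector or its prefix sums. They are therefore not streaming space bounds in the sense of \cite{AP,DMPST}. It would be interesting to have a version of Lemma~\ref{lem:relative} for the merging bins of \cite{AP}, where experiments suggest that logarithmic space suffices. One may also ask whether the more accurate factorizations of \cite{NSR,HKUU} can be compressed in a similar way.

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:form}}

\begin{proof}
For $\lambda\in\Lambda$ and $u=\sin^2\theta$ we have $\sum_{k<n}(\lambda u)^k=(1+u^n)/(1-\lambda u)$. So \eqref{eq:ck} and \eqref{eq:wallis} give
\[
c(\lambda)=\frac{2\sqrt2}\pi\int_0^{\pi/2}\frac{d\theta}{1-\lambda\sin^2\theta}
=\Big(\frac2{1-\lambda}\Big)^{1/2}=e(\lambda)^{1/2}.
\]
The inner sum in \eqref{eq:bf} is $e(\omega^l)$. It equals $n$ for $l=0$ and vanishes for the other even $l$, while for odd $l$ the point $\omega^l$ runs through $\Lambda$. Therefore
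\[
b_f(\omega^{-t})=\frac1{2\sqrt n}+\frac1{2n}\sum_{\lambda\in\Lambda}\lambda^{-t}c(\lambda).
\]
The last term equals $c_t/2$ for $0\le t<n$, because $\sum_{\lambda\in\Lambda}\lambda^m=0$ for $0<|m|<n$. It changes sign when $t$ is shifted by $n$. Taking $t=i-j$ and comparing with \eqref{eq:skew} gives the four blocks.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
By Lemma~\ref{lem:form}, $c(x)^2$ and $e(x)$ agree at the $n$ distinct roots of $x^n+1$. Hence $e(x)$ is the remainder of $c(x)^2$ modulo $x^n+1$:
\[
e(x)=\sum_{j+k<n}c_jc_k\,x^{j+k}-\sum_{j+k\ge n}c_jc_k\,x^{j+k-n},
\]
where the sums run over ordered pairs with $0\le j,k<n$. Setting $x=1$ gives $n=s^2-2\sum_{j+k\ge n}c_jc_k$. The last sum has $n(n-1)/2$ terms, each at least $\frac1{8(n-1)}$ by \eqref{eq:bounds}. Thus $s^2\ge\frac98n$, and $\sqrt n\le\sqrt{8/9}\,s\le\frac{17}{18}s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inverse}}

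\begin{proof}
The matrix $C$ is normal and $|c(\lambda)|^2=2/|1-\lambda|\ge1$ on $\Lambda$, so $C$ is invertible and $\|C^{-1}\|_2\le1$. The first column of $C^2=e(A)$ reads $Cc=e$. Hence
\[
C^{-1}e=c,\qquad e^TC^{-1}e=s,\qquad \|e^TC^{-1}\|_2=\|C^{-1}e\|_2=\|c\|_2,
\]
where the third relation uses normality. Since $s>\sqrt n$ by Lemma~\ref{lem:sum}, the Sherman--Morrison formula applies to $C\pm E/\sqrt n=C(I\pm ce^T/\sqrt n)$ and gives \eqref{eq:SM}. Using $\|c\|_2^2\le c_0s\le\sqrt2\,s$ and Lemma~\ref{lem:sum},
\[
\Big\|\Big(C\pm\frac E{\sqrt n}\Big)^{-1}\Big\|_2\le1+\frac{\|c\|_2^2}{s-\sqrt n}\le1+18\sqrt2<27 .
\]
The two matrices inverted here are $2L_1$ and $-2L_2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relative}}

\begin{proof}
The matrix $C^{-1}(C-\hat C)$ is a function of $A$, so it is enough to show $|c(\lambda)-\hat c(\lambda)|\le6\sqrt\eta\,|c(\lambda)|$ for each $\lambda\in\Lambda$. Put $\rho=|c(\lambda)|$ and $\tau=\sqrt\eta/\rho$, and let $m$ be the number of indices $k$ with $c_k>\tau$. By \eqref{eq:bounds}, these are the indices $k<m$, and $m\le2/\tau^2$. They contribute at most
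\[
\sum_{k<m}(c_k-\hat c_k)\le\eta\sqrt{8m}\le\frac{4\eta}\tau=4\sqrt\eta\,\rho .
\]
For $k\ge m$, both $c_k$ and $\hat c_k$ are nonincreasing and lie in $[0,\tau]$. Every sum of consecutive powers of $\lambda$ has modulus at most $2/|1-\lambda|=\rho^2$. Summation by parts therefore bounds each of $|\sum_{k=m}^{n-1}c_k\lambda^k|$ and $|\sum_{k=m}^{n-1}\hat c_k\lambda^k|$ by $\tau\rho^2=\sqrt\eta\,\rho$. The three contributions add up to $6\sqrt\eta\,\rho$.
\end{proof}

\end{document}
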